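# One-Sided Noise for Reused Secrets: A Sharp Threshold, Near-Optimal Padding and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can disguise its running time only by increasing it. Optimal one-sided noise is known for a single execution, but a real secret serves many requests, which an attacker may choose adaptively. We characterize what padding can achieve in this setting. The cost of a request is any deterministic $[0,1]$-valued function of the secret and the input. Honest inputs follow a known distribution, and their expected padding, the *overhead*, must stay within budget even during an attack. The defender's own computation is unrestricted and unobserved.

Let $\Delta_n$ be the expected largest amount, over all secrets, by which the mean cost of $n$ random inputs exceeds the true mean. We give a mechanism with overhead $\Delta_n+2\gamma$ whose Maximal Leakage after any number $T$ of adaptive requests is at most $n\log(9T/\gamma)$. Every mechanism with overhead $\Delta_n-\gamma$ leaks at least $\gamma^2n/2$ to a passive observer of $2n$ requests. Hence $\inf_n\Delta_n$ is a sharp threshold: optimal leakage is at most logarithmic in $T$ above it and at least linear below it.

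For small budgets and long horizons, two explicit parameters determine the optimal leakage of every program, up to a constant factor in overhead and a logarithmic factor and an additive constant in leakage. On finite alphabets, extra overhead $2\gamma$ makes $T$ chosen inputs no more informative than $O((T+\log(1/\gamma))/\gamma)$ random ones.

**CCS Concepts:** Security and privacy → Side-channel analysis and countermeasures.

**Keywords:** One-Sided Noise, Timing Attacks, Maximal Leakage, PAC Privacy, Uniform Convergence

## 1 Introduction

Defenses against side channels are usually *one-sided*. A response can be delayed and a cache hit can be turned into a miss, but neither change can be made in reverse. Xiao, Wan, Shi and Devadas [21] recently optimized such perturbations under several privacy definitions. For Maximal Leakage (MaxL) [8], building on [19], they compute the optimal padding of one execution. In their AES example, one dummy miss on average limits the leakage about a 256-bit key to 11 bits.

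Keys, however, are reused. Adding up 11 bits per execution gives a vacuous bound after 24 executions. Practical timing attacks make far more requests and choose each one from the earlier measurements [3]. A system designer therefore needs to know:

*How much padding keeps the total leakage small over the lifetime of a secret, when the attacker chooses the inputs?*

Existing defenses give partial answers. Constant-time execution leaks nothing, but every request pays the worst-case cost. Blinding [9, 11] randomizes the attacker's inputs, but needs algebraic structure. Predictive mitigation [1, 22] bounds the leakage by counting the failures of a public prediction of the running time. It does not say which prediction is best, or whether another kind of defense could be much cheaper.

We show that the answer is a statistical quantity in which no attacker appears. Draw $n$ honest inputs, select the secret that looks most unusually slow on them, and record the excess. The expectation $\Delta_n$ of this excess is the one-sided *generalization gap* of the family of cost functions. Overhead slightly above $\Delta_n$ buys leakage $O(n\log T)$ against every adaptive attack. Overhead slightly below it forces leakage $\Omega(n)$, even to a passive observer.

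### 1.1 Our Contributions

All results concern the model of Section 2: bounded deterministic costs, a known honest workload, and an overhead guarantee that survives attacks.

**A sharp threshold.** Theorem 1 gives the two bounds just described. Thus $\Delta_\infty=\inf_n\Delta_n$ separates $O(\log T)$ leakage from $\Omega(T)$ leakage (Corollary 1). The mechanism can be implemented with samples of the workload and an optimization oracle over secrets (Proposition 3).

**Near-optimal padding for every program.** The lower bound of Theorem 1 weakens when the overhead is small. Theorem 2 treats this regime using a metric entropy and a local dimension. At long horizons, one explicit mechanism is within a logarithmic factor of the best possible leakage plus a constant, using 48 times the overhead (Corollary 2). The logarithm in Theorem 2 cannot be removed (Proposition 4).

**Chosen inputs reduce to random inputs.** On finite alphabets, any mechanism can be wrapped so that an adaptive attacker does no better than a passive one with more observations (Theorem 3). There is no loss in leakage. This holds for MaxL and for any fixed prior and inference criterion of PAC Privacy [20].

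**Memory is necessary.** For some programs, every memoryless mechanism leaks $\Omega(T)$ while a stateful one leaks at most $\log(T+1)$ (Proposition 2). Optimizing the noise of each release separately therefore cannot solve the problem.

### 1.2 Concrete Results on Applications

*1.2.1 Hamming-distance costs.* Suppose the cost is the normalized Hamming distance between the secret and the input, and honest inputs are uniform. Constant-time execution has overhead $0.5$. At overhead $0.06$, our mechanism leaks fewer than 5,100 bits over $2^{40}$ adaptive requests, however long the secret is. For long secrets and horizons, the optimal leakage at small overhead $\eta$ has order $\eta^{-2}$, up to a factor $\log T$ (Corollary 3).

*1.2.2 Cache traces and fast paths.* Theorems 1 and 2 extend to attackers who see a whole vector of costs, such as the hit or miss of each memory access (Corollary 4). For finite programs with one fast and one slow path, VC dimension $d$ gives leakage $O(d\log(T/\eta))$ at overhead $\eta$ under every workload (Corollary 5).

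## 2 Preliminaries

Logarithms are natural, $z_+=\max\{z,0\}$, and $\mu(g)=\int g\,d\mu$. The parameters $\gamma$ and $\rho$ lie in $(0,1)$.

### 2.1 Programs and Padding

A *program* is a family of measurable cost functions $f_k:\mathcal X\to[0,1]$, indexed by a finite or countable set $\mathcal K$ of secrets. The *workload* $\mu$ is a distribution on the input space $\mathcal X$.

**Definition 1 (Padding Mechanism).** *A padding mechanism is a randomized, stateful algorithm that holds $k$. In round $t$ it receives $x_t$ and releases $y_t\in[f_k(x_t),1]$. An attacker chooses inputs using earlier responses and its own coins.*

*The mechanism has overhead $\eta$ for $T$ rounds if the following holds for every secret, every attacker and every $t\le T$. When the attacker supplies $x_1,\dots,x_{t-1}$ and $x_t$ is a fresh sample from $\mu$,*
$$\mathbb E[y_t-f_k(x_t)]\le\eta.$$

The mechanism is not told which requests are honest. The guarantee covers attackers whose inputs happen to be slow for the secret in use. It thus excludes a defense that switches permanently to worst-case time once provoked. Our lower bounds rely on this requirement. The mechanism's internal computation is neither charged nor observed.

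### 2.2 Maximal Leakage

Fix an attacker, and let $P_k$ be the law of its view (coins, inputs and responses) after $T$ rounds with secret $k$.

**Definition 2 (Maximal Leakage [8]).** *The leakage to this attacker is the least $L$ for which some probability measure $Q$ satisfies*
$$P_k\le e^LQ\qquad\text{for all }k. \tag{1}$$
*For finite views, $e^L=\sum_v\sup_kP_k(v)$.*

By (1), the view multiplies the success probability of any inference about $k$, under any prior, by at most $e^L$. Upper bounds on MaxL therefore give PAC Privacy guarantees.

The *leakage* of a mechanism is the supremum over all attackers. Its *passive leakage* is the leakage when all inputs are i.i.d. from $\mu$. Let $\mathcal L_T(\eta)$ and $\mathcal L^{\rm pas}_T(\eta)$ be their infima over mechanisms with overhead $\eta$. Clearly $\mathcal L^{\rm pas}_T\le\mathcal L_T$.

## 3 A Lesson from Per-Release Noise: Why Padding Needs Memory

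Our running example is the *Hamming program*. It has $\mathcal K=\mathcal X=\{0,1\}^\ell$, cost $f_k(x)=d_H(k,x)/\ell$ and a uniform workload. The natural way to extend single-release noise is to pass each cost through a fixed one-sided channel. This fails for every such channel with small overhead.

**Proposition 1 (Repeated Noise).** *Let $\ell$ be sufficiently large. Suppose a mechanism for the Hamming program has overhead $1/8$ and draws each response independently from a fixed law depending only on the current cost. Then it leaks at least $\ell/2$ after $O(\ell^3\log\ell)$ requests.*

One might let the noise depend on more. Call a mechanism *memoryless* if it draws a private seed once, and then draws each response independently from a law depending on the secret, the seed, the round number and the current input.

**Proposition 2 (Memory Is Necessary).** *For every $\eta\in(0,1/2]$ and every even $T$, there are a finite program and a workload with $\mathcal L_T(\eta)\le\log(T+1)$, on which every memoryless mechanism with overhead $1/2$ leaks at least $T/64$.*

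Both proofs are in Appendix B. In the second example the attacker can probe any one of many regions of the input space. Padding all of them is too expensive, so the defender must wait to see which one is attacked. The next section turns this idea into a general rule.

## 4 The Threshold Overhead

### 4.1 Padding from Prediction

**Definition 3 (Predictor).** *An $(M,B,\eta)$-predictor assigns each secret one of $M$ labels $\lambda(k)$. It also specifies a function $u_{\lambda,c}:\mathcal X\to[-1,\infty]$ for each label $\lambda$ and each list $c$ of at most $B$ inputs. For every $k$, with $\lambda=\lambda(k)$, it satisfies:*

1. *$\mu(u_{\lambda,c})\le\mu(f_k)+\eta$ for all $c$;*
2. *no inputs $c_1,\dots,c_{B+1}$ satisfy $f_k(c_i)>u_{\lambda,(c_1,\dots,c_{i-1})}(c_i)$ for every $i$.*

The first condition concerns the average under $\mu$. The second concerns all input sequences, however unlikely.

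> **Algorithm 1: Padding from a predictor**
>
> Set $\lambda=\lambda(k)$, $c=()$ and $r=\max\{1,\lceil2B/\gamma\rceil\}$.
>
> **Step$(x)$.** If $f_k(x)\le u_{\lambda,c}(x)$, return $\min\{1,u_{\lambda,c}(x)\}$. Otherwise an *overrun* occurs: append $x$ to $c$ and return $1$.
>
> **On request $x_t$.** Draw $J$ uniformly from $\{0,\dots,r-1\}$. Run Step internally on $J$ fresh samples from $\mu$. Then release Step$(x_t)$.

**Lemma 1.** *Given an $(M,B,\eta)$-predictor, Algorithm 1 has overhead $\eta+\gamma$ and leakage at most $\log M+B\log(9T/\gamma)$, simultaneously for all $T$.*

The proof is in Appendix C. Counting overruns to bound leakage is the idea of predictive mitigation [1, 22]. The internal samples serve only to make the overhead bound hold in every round. What remains is to construct predictors and to show that no other mechanism does much better.

### 4.2 Overhead and the Generalization Gap

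Define
$$\Phi(z_1,\dots,z_n)=\sup_k\sum_{i=1}^n\big(f_k(z_i)-\mu(f_k)\big),\qquad \Delta_n=\frac1n\,\mathbb E_{z\sim\mu^n}\Phi(z).$$

**Theorem 1 (Overhead versus Leakage).** *For every program, workload, $n\ge1$ and $\gamma$:*

*(a) One mechanism has overhead $\Delta_n+2\gamma$ and leakage at most $n\log(9T/\gamma)$ for all $T$.*

*(b) If $0\le\eta\le\Delta_n$ and $T\ge2n$, then $\mathcal L_T^{\rm pas}(\eta)\ge n(\Delta_n-\eta)^2/2$.*

The proof is in Appendix D. The predictor in (a) is explicit. The label $\lambda$ is $\mu(f_k)$ rounded up to a multiple of $\gamma$. For a list $c$, let $G(c)$ be the expectation of $\Phi$ when $c$ is completed to length $n$ with samples from $\mu$. Then
$$u_{\lambda,c}(x)=\lambda+\Delta_n+G(c,x)-G(c). \tag{2}$$
An input receives extra time when it would help some secret look slow together with the earlier overruns. The correction $G(c,x)-G(c)$ has mean zero under $\mu$. An attacker can therefore move the predicted time from one input to another, but cannot increase its mean.

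**Corollary 1 (Sharp Threshold).** *Let $\Delta_\infty=\inf_n\Delta_n$. If $\eta>\Delta_\infty$, then $\mathcal L_T(\eta)=O(\log T)$ as $T\to\infty$. If $0\le\eta<\Delta_\infty$, then*
$$\mathcal L^{\rm pas}_T(\eta)\ge\lfloor T/2\rfloor(\Delta_\infty-\eta)^2/2.$$

For the first claim, apply (a) with a fixed $n$ such that $\Delta_n<\eta$. For the second, apply (b) with $n=\lfloor T/2\rfloor$.

In particular, sublinear leakage is possible at every positive overhead exactly when $\Delta_\infty=0$, which is a one-sided uniform law of large numbers. For finite $\mathcal K$ we always have $\Delta_\infty=0$ and leakage at most $\log|\mathcal K|$. There the content lies in the non-asymptotic Theorem 1, which does not involve $|\mathcal K|$.

### 4.3 Implementation by Sampling

**Proposition 3.** *Suppose the defender knows $\Delta_n$ and the mean cost of its own secret, can sample from $\mu$, and has an oracle for $\Phi$. For each $T$, it can achieve overhead $\Delta_n+4\gamma$ and leakage $(n+1)\log(9T/\gamma)$ with $O(n\gamma^{-3}\log(2nT/\gamma))$ oracle calls per request.*

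The proof, in Appendix D, shows that an inaccurate sampler or oracle affects only the overhead, provided that neither depends on the secret in use.

## 5 Optimal Leakage at Small Overhead

### 5.1 Theory and Algorithm

At overhead $\eta$, the two parts of Theorem 1 can differ by a factor of order $\eta^{-2}$, besides the logarithm. We remove this loss by replacing sums with products and measuring costs above a baseline.

**Lemma 2 (Product Bound).** *Suppose a mechanism has overhead $\eta$ and passive leakage at most $L$ for $T\ge rn$ rounds, where $r,n$ are positive integers. Then, for every measurable $a:\mathcal X\to[0,1]$,*
$$\mathbb E_{z\sim\mu^n}\ \sup_k\ \prod_{i=1}^n\frac{(f_k(z_i)-a(z_i))_+}{\mu((f_k-a)_+)+\eta+1/r}\ \le\ e^L. \tag{3}$$

**Definition 4 (Entropy and Local Dimension).** *Give secrets the distance $\mu(|f_k-f_{k'}|)$. Let $H(\rho)$ be the logarithm of the largest number of secrets at pairwise distance greater than $\rho$. Let $D(\rho)$ be the least integer $D\ge0$ such that, for every $k_0$,*
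$$\mathbb E_{z\sim\mu^{D+1}}\ \sup_{k:\ \mu(|f_k-f_{k_0}|)\le\rho}\ \prod_{i=1}^{D+1}\big(f_k(z_i)-f_{k_0}(z_i)\big)_+\ \le\ (4\rho)^{D+1}. \tag{4}$$
*Either parameter may be infinite.*

The entropy measures what must be revealed to follow the typical behavior of a secret. The local dimension measures how many exceptional inputs a secret can still have once that behavior is known. Neither involves an attacker or a horizon.

**Theorem 2 (Characterization for Every Program).** *For every program, workload, $\rho$ and $T$,*
$$\mathcal L_T(6\rho)\le H(\rho)+D(\rho)\log(9T/\rho),$$
$$\mathcal L_T^{\rm pas}(\rho/8)\ge\min\big\{\max\{H(\rho),D(\rho)\},\ \rho T/16\big\}-3.$$
*When $H(\rho)$ and $D(\rho)$ are finite, Algorithm 1 attains the upper bound with a predictor that does not depend on $T$.*

Lemma 2 and Theorem 2 are proved in Appendix E. Taking $\rho=8\eta$ gives the following consequence.

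**Corollary 2 (One Horizon Controls All Horizons).** *Let $0<\eta<1/8$. Suppose some mechanism has overhead $\eta$ and passive leakage $L$ for $T_0$ rounds, where $L+3<\eta T_0/2$. Then Algorithm 1 achieves overhead $48\eta$ and leakage at most $(L+3)\log(4T/\eta)$ against adaptive attackers, for every $T$.*

### 5.2 Applications: Hamming Costs and Cache Traces

For the Hamming program,
$$\Phi(z)=\frac1\ell\sum_{j=1}^\ell\Big|\sum_{i=1}^n\big(z_{ij}-\tfrac12\big)\Big|.$$
Thus (2) can be evaluated with $O(\ell)$ table lookups. Khintchine's inequality gives $1/\sqrt{8n}\le\Delta_n\le1/(2\sqrt n)$ for every $\ell$. The figures in Section 1.2 come from $n=100$ and $\gamma=0.005$.

**Corollary 3.** *For the Hamming program with $0<\eta\le1/60$ and $\ell,T\ge\eta^{-3}$,*
$$\Omega(\eta^{-2})\le\mathcal L^{\rm pas}_T(\eta)\le\mathcal L_T(\eta)\le O(\eta^{-2}\log T).$$

Next, let a request produce a *trace* $f_k(x)\in[0,1]^w$. The mechanism may increase each coordinate up to $1$, the attacker sees all coordinates, and overhead is averaged over coordinates.

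**Corollary 4.** *Compute $\Delta_n$, $H$ and $D$ for the scalar program $(x,j)\mapsto f_k(x)_j$, with $x\sim\mu$ and $j$ uniform. Then Theorems 1 and 2 hold for traces, with $T$ replaced by $wT$ in the upper bounds.*

Both corollaries are proved in Appendix F.

## 6 Reducing Chosen Inputs to Random Inputs

In this section $\mathcal K$, $\mathcal X$ and the set of possible responses are finite. Given weights $\omega(z,k)\ge0$, where $z$ ranges over a finite set of guesses, put
$$\Gamma(p)=\max_z\sum_k\omega(z,k)p(k).$$
An attacker's *score* is $\sum_v\Gamma\big((P_k(v))_k\big)$, summed over its views.

For $\omega(z,k)=\mathbf 1\{z=k\}$, the score is the exponential of the MaxL. If $\omega(z,k)$ is the prior probability of $k$ times the indicator that $z$ is a successful inference, the score is the posterior success probability used in PAC Privacy.

**Theorem 3 (Reduction to Passive Observation).** *Fix $\omega$, $T$ and $\gamma$, and let*
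$$N=\lceil(2T+8\log(1/\gamma))/\gamma\rceil.$$
*Let $\mathcal M$ have overhead $\eta$ for $N$ rounds. Then Algorithm 2 has overhead $\eta+2\gamma$ for $T$ rounds. Every attacker's score against it is at most the score of a passive observer of $N$ rounds of $\mathcal M$.*

For a history $h$ of inputs and responses, let $p_h(k)$ be the probability that $\mathcal M$ gives those responses to those inputs under secret $k$. Define $V(h)=\Gamma(p_h)$ when $h$ has $N$ rounds. For shorter histories, define
$$G_h(x)=\sum_yV(h,x,y),\qquad V(h)=\mu(G_h).$$
Thus $G_h(x)$ is the value of input $x$ to an observer whose later inputs are random. Let $x_h$ minimize $G_h$, and let $\theta_h$ be the least $\theta$ with $\mu(G_h>\theta)\le\gamma$.

> **Algorithm 2: Padding the most informative inputs**
>
> Maintain the history $h$ of $\mathcal M$. On request $x$, repeat the following until a response is released.
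>
> 1. If $h$ has $N$ rounds, release $1$. Otherwise toss a coin with heads probability $\gamma$.
> 2. On tails, run $\mathcal M$ internally on $x_h$.
> 3. On heads with $G_h(x)\le\theta_h$, run $\mathcal M$ on $x$ and release its response.
> 4. On heads with $G_h(x)>\theta_h$, run $\mathcal M$ internally on $x_h$ and release $1$.

The proof is in Appendix G. Now let $\mathcal M$ be an unpadded program with costs in $\{0,1\}$ and VC dimension $d$. It has at most $(N+1)^d$ response patterns on any $N$ inputs, by the Sauer–Shelah lemma. Theorem 3 then gives:

**Corollary 5.** *A finite program with binary costs and VC dimension $d$ satisfies $\mathcal L_T(2\gamma)\le d\log(N+1)$ under every workload.*

At constant overhead, this bound and the upper bound of Theorem 2 are tight in the worst case, up to a constant factor.

**Proposition 4 (The Logarithm Is Necessary).** *Let $d\ge2$ be even, $q\ge(16d)^2$ be prime, and $T=q^2$. There are a binary program and a workload with VC dimension at most $d$, $H(1/48)=0$ and $D(1/48)<2d$, for which*
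$$\mathcal L_T^{\rm pas}(1/8)\ge\tfrac d8\log T-\log3.$$

The proof is in Appendix H.

## 7 Additional Related Works

**Optimal padding.** Optimal mechanisms for one release under MaxL appear in [19, 21]. Related optimization problems for object sizes appear in [13, 15]. Those works optimize a single channel, whereas we optimize over interactive mechanisms.

**Repeated and adaptive attacks.** Köpf and Basin [10] model adaptive attacks on a given implementation. Boreale and Pampaloni [2] compare adaptive and non-adaptive strategies, with an expansion factor bounded by the number of inputs. Theorem 3 modifies the implementation and has no dependence on that number. Köpf and Dürmuth [11] obtain logarithmic leakage by combining blinding with bucketing. Blinding also hides the randomized inputs, which Theorem 3 does not do. Terauchi and Antonopoulos [17] give sufficient conditions for bucketing to resist adaptive attacks. We know of no earlier characterization of optimal padding for arbitrary programs with reused secrets.

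**Learning theory.** The closest learning model is that of Goel, Hanneke, Moran and Shetty [6], where a learner may abstain on adversarial examples injected into an i.i.d. stream. For binary classes of VC dimension $d$ and a known distribution, they obtain $O(d^2\log T)$ errors. Our overhead requirement is analogous to their charge for abstaining on honest examples.

Several techniques are borrowed. Predicting by conditional expectations of a terminal potential goes back to Cover [4]; see also [12]. The product in (4) is a form of Shtarkov's sum [14]. The lower bounds adapt double sampling [18] and its information-theoretic form [16]; generalization bounds from MaxL appear in [5]. Theorem 3 is similar in spirit to the reduction from smoothed adversaries to i.i.d. samples in [7].

## 8 Conclusions and Future Work

Under a known workload, the cost of protecting a reused secret by padding is governed by uniform convergence of its cost functions. A stateful defender can confine an adaptive attacker to roughly the leakage that passive observation already forces.

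Three limitations remain. The general mechanisms are not known to be efficient without an optimization oracle. The factor $\log T$ makes the bounds most useful for secrets much longer than a symmetric key. Finally, Corollary 1 does not describe the growth of leakage exactly at the threshold.

## A The Planting Lemma

Several lower bounds use the following experiment. Fix a mechanism, a distribution $\nu$ on inputs and positive integers $n,r$.

1. Draw $(s,K)$, where $s\in\mathcal X^n$ has density $\phi$ with respect to $\nu^n$, and the secret $K$ has conditional law $\kappa(\cdot\mid s)$.
2. Independently draw $J$ uniformly from $[r]^n$.
3. Form an $n\times r$ array $X$ with $X_{i,J_i}=s_i$ and all other entries i.i.d. from $\nu$.
4. Submit $X$ row by row to the mechanism with secret $K$, and let $Y$ be the array of responses.

When $\nu=\mu$ and the mechanism has overhead $\eta$, Definition 1 applies after conditioning on $(s,K,J)$. It gives
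$$\mathbb E[Y_{ij}-f_K(X_{ij})\mid s,K,J]\le\eta\qquad(j\ne J_i). \tag{5}$$

**Lemma 3.** *Suppose the leakage on $rn$ i.i.d. inputs from $\nu$ is at most $L$.*

*(a) If $\Psi\ge0$ satisfies $r^{-n}\sum_{J}\Psi(J,x,y)\le1$ for all $x,y$, then $\mathbb E[\Psi(J,X,Y)/\phi(s)]\le e^L$.*

*(b) Let $r=2$, $\phi\equiv1$ and $S=\sum_i(Y_{i,J_i}-Y_{i,3-J_i})$. If $\mathbb ES\ge\delta n$ with $\delta\ge0$, then $L\ge\delta^2n/2$.*

*Proof.* Let $P_k$ be the law of the inputs and responses on i.i.d. inputs from $\nu$, and take $Q$ from (1). Write $x_J=(x_{i,J_i})_i$. The law of $(J,X,Y)$ is
$$r^{-n}\phi(x_J)\sum_k\kappa(k\mid x_J)\,P_k(dx,dy)\ \le\ e^Lr^{-n}\phi(x_J)\,Q(dx,dy).$$
Integrating $\Psi/\phi$ over $\{\phi>0\}$ proves (a).

For (b), take $\Psi=\exp(\delta S-\delta^2n/2)$. Its average over $J$ is
$$e^{-\delta^2n/2}\prod_i\cosh\big(\delta(y_{i1}-y_{i2})\big)\le1.$$
By (a) and Jensen's inequality, $L\ge\delta\,\mathbb ES-\delta^2n/2\ge\delta^2n/2$. ∎

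We also use a direct consequence of (1). If the events $A_k$ are disjoint, then
$$\sum_kP_k(A_k)\le e^L. \tag{6}$$

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\alpha(j)\ge j/\ell$ be the mean response at Hamming distance $j$. The overhead bound says that $\mathbb E\,\alpha(\mathrm{Bin}(\ell,1/2))\le5/8$. For large $\ell$, some $j_0\in[\ell/4,3\ell/4]$ therefore has $\alpha(j_0)\le11/16$.

Let $j_1$ be the least integer that is at least $3\ell/4$ and has the parity of $j_0$. Then $\alpha(j_1)\ge3/4$, so some $j$ between $j_0$ and $j_1$ satisfies
$$\alpha(j+1)-\alpha(j-1)\ge1/(16\ell).$$

For a secret of weight $j$, the distance to the $i$-th unit vector is $j-1$ if $k_i=1$ and $j+1$ otherwise. By Hoeffding's inequality, submitting each unit vector $O(\ell^2\log\ell)$ times recovers any such secret with probability at least $1/2$. By (6), $e^L\ge\frac12\binom\ell j$. This exceeds $e^{\ell/2}$ for large $\ell$, since the binary entropy of $1/4$ is more than $0.56$ nats. ∎

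*Proof of Proposition 2.* Put $n=T/2$, $M=\lceil2/\eta\rceil$ and $m=(M-1)n$, and take an integer $q\ge2m^2/\eta$. An input consists of a color in $[M]$ and a string in $[q]^m$. The workload is uniform. Two inputs are *linked* if they have the same color or their strings contain a common symbol. A secret is a set of at most $Mn$ pairwise linked inputs, and $f_k$ is its indicator. Note that $\mu(f_k)\le n/q^m\le1/4$.

*A stateful mechanism.* Release the true cost until the first input $z\in k$ arrives. From then on, release $1$ on inputs linked to $z$ and $0$ on all others. This is valid because all members of $k$ are linked to $z$. The overhead is at most $1/M+m^2/q\le\eta$. Given the attacker's coins, the view is determined by the round in which $z$ arrives, if any. The leakage is thus at most $\log(T+1)$.

*Memoryless mechanisms.* Take the complete $M$-partite graph with $n$ vertices in each part, and put independent uniform symbols on its edges. Each vertex defines an input, whose color is its part and whose string lists the symbols on its $m$ edges. These inputs form a random secret $K$. The $n$ inputs of any one color $j$ use disjoint edges. They are therefore i.i.d. from $\mu_j$, the workload conditioned on color $j$.

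Run the planting experiment with these $n$ inputs, $\nu=\mu_j$ and $r=2$. Each planted response is $1$. For a memoryless mechanism, the law of an unplanted response does not depend on the other requests. Its mean, averaged over $j$, is therefore a mean response on a fresh sample from $\mu$. This is at most $1/4+1/2$. So $\mathbb ES\ge n/4$ for some $j$, and Lemma 3(b) gives $L\ge n/32=T/64$. ∎

## C Proof of Lemma 1

By condition 2 of Definition 3, at most $B$ overruns ever occur. Every response lies in $[f_k(x),1]$.

*Overhead.* Condition on the state at the start of round $t$, and let $x_t\sim\mu$ be fresh. Imagine running Step on $r$ i.i.d. samples. The real request is distributed as sample number $J+1$, so it causes an overrun with probability at most $B/r\le\gamma/2$. The list $c$ in force when it is processed is independent of $x_t$. Since $u\ge-1$,
$$y_t\le u_{\lambda,c}(x_t)+2\cdot\mathbf 1\{\text{overrun}\}.$$
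Taking expectations gives $\mathbb Ey_t\le\mu(f_k)+\eta+\gamma$.

*Leakage.* Let $R$ collect the attacker's coins, the values of $J$ and the internal samples. Its law does not depend on $k$. There are at most $rT$ calls to Step. Given $R$, the label, and the set of calls at which overruns occur, the whole interaction can be replayed without $k$.

For each pair of a label and a set of at most $B$ calls, consider the law of the replayed view. Every $P_k$ is at most the sum of these laws. For $B\ge1$, the number of pairs is at most
$$M(erT/B)^B\le M(9T/\gamma)^B,$$
because $r\le3B/\gamma$. For $B=0$ it is $M$. ∎

## D Proofs of Theorem 1 and Proposition 3

*Proof of Theorem 1(a).* We check that (2) is an $(M,n-1,\Delta_n+\gamma)$-predictor with $M\le\lceil1/\gamma\rceil+1\le3/\gamma$.

Changing one argument changes $\Phi$ by at most $1$, and $\lambda,\Delta_n\ge0$. Hence $u\ge-1$. Also $\mathbb E_xG(c,x)=G(c)$, so
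$$\mu(u_{\lambda,c})=\lambda+\Delta_n\le\mu(f_k)+\Delta_n+\gamma.$$

Suppose $c_1,\dots,c_n$ were successive overruns for $k$. Add the $n$ overrun inequalities and use $\lambda\ge\mu(f_k)$. The terms in $G$ telescope, giving
$$\sum_i\big(f_k(c_i)-\mu(f_k)\big)>n\Delta_n+G(c_1,\dots,c_n)-G(\varnothing)=\Phi(c_1,\dots,c_n).$$
This contradicts the definition of $\Phi$. Lemma 1 completes the proof. ∎

*Proof of Theorem 1(b).* By monotone convergence, it suffices to treat finite sets of secrets. Run the planting experiment with $\nu=\mu$, $r=2$ and $\phi\equiv1$. Let $K$ attain the supremum in $\Phi(s)$.

A planted response is at least $f_K(s_i)$. By (5), an unplanted one has conditional mean at most $\mu(f_K)+\eta$. So $\mathbb ES\ge n(\Delta_n-\eta)$, and Lemma 3(b) applies. ∎

*Proof of Proposition 3.* Run Algorithm 1 with $r=\lceil2n/\gamma\rceil$. In each call to Step, replace $G(c,x)-G(c)$ by $\gamma$ plus the average of $\lceil2\gamma^{-2}\log(rT/\gamma)\rceil$ fresh copies of
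$$\Phi(c,x,z)-\Phi(c,x',z)\in[-1,1].$$
Here $x'$ and the completion $z$ are sampled from $\mu$. If an $n$-th overrun occurs, release $1$ from then on.

The new randomness is independent of $k$. The counting argument of Appendix C therefore applies with $B=n$, whatever the quality of the estimates, and gives the leakage bound.

By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ no average falls more than $\gamma$ below its mean. In that event every overrun is also an overrun of (2), so the $n$-th one never occurs.

The estimates are unbiased. Thus the prediction contributes at most $\Delta_n+2\gamma$ to the overhead. Overruns contribute at most $\gamma$, as in Appendix C, and the switch to constant responses contributes at most $\gamma$. ∎

## E Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Again we may assume that there are finitely many secrets. Let $b_k$ be the denominator in (3), let $F(z)$ be the supremum there, and put $Z=\mathbb EF$. Assume $Z>0$. Run the planting experiment with $\nu=\mu$ and $\phi=F/Z$, and let $K$ attain $F(s)$. Put
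$$e_{ij}=(Y_{ij}-a(X_{ij}))_+,\qquad \bar e_i=\frac1r\sum_je_{ij},\qquad \Psi=\prod_i\frac{e_{i,J_i}}{\bar e_i},$$
with $0/0=0$. The average of $\Psi$ over $J$ is at most $1$. Lemma 3(a) gives $Z\,\mathbb E[\Psi/F(s)]\le e^L$.

Almost surely $e_{i,J_i}\ge(f_K-a)_+(s_i)>0$, so
$$\Psi/F(s)\ge\prod_i(b_K/\bar e_i).$$
A planted entry satisfies $e_{ij}\le1$. Every other entry satisfies
$$e_{ij}\le(f_K-a)_+(X_{ij})+Y_{ij}-f_K(X_{ij}).$$
By (5), $\mathbb E[\bar e_i\mid s,K,J]\le b_K$. The function $\prod_iv_i^{-1}$ is convex on the positive orthant, so conditional Jensen gives $\mathbb E\prod_i(b_K/\bar e_i)\ge1$. Hence $Z\le e^L$. ∎

*Proof of Theorem 2.* Write $H=H(\rho)$ and $D=D(\rho)$.

*Upper bound.* Assume both are finite. Take a largest set of secrets at pairwise distance greater than $\rho$. Label each secret by a member $k_0$ of this set within distance $\rho$.

Fix $k_0$, and put $g_k=(f_k-f_{k_0})_+/(4\rho)$ for secrets within distance $\rho$ of it. For a list $c$, let $G(c)$ be the expectation of $\sup_k\prod_{i\le D+1}g_k(z_i)$, where $z$ completes $c$ with samples from $\mu$. By (4), $G(\varnothing)\le1$. Define
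$$u_{k_0,c}(x)=f_{k_0}(x)+4\rho\,\frac{G(c,x)}{G(c)}.$$
If $G(c)=0$, read the ratio as $0$ when $G(c,x)=0$ and as $\infty$ otherwise. The latter happens on a $\mu$-null set. The ratio always has mean at most $1$, so $\mu(u_{k_0,c})\le\mu(f_k)+5\rho$ for each $k$ with label $k_0$.

An overrun at $x$ implies that $g_k(x)$ exceeds the ratio. By induction, $j\ge1$ successive overruns give
$$G(c_1,\dots,c_j)<\prod_{i\le j}g_k(c_i).$$
This includes the case $G(c)=0$, where an overrun forces $G(c,x)=0$ and $g_k(x)>0$. For $j=D+1$, the inequality contradicts the definition of $G$. We thus have an $(e^H,D,5\rho)$-predictor. Apply Lemma 1 with $\gamma=\rho$.

*Lower bound by $D$.* Consider a mechanism with overhead $\rho/8$ and passive leakage $L$. Put $r=\lceil3/\rho\rceil\le4/\rho$ and $n=\min\{D,\lfloor T/r\rfloor\}$.

If $n\ge1$, minimality of $D$ gives a $k_0$ for which the $n$-fold version of (4) fails. Apply Lemma 2 with $a=f_{k_0}$. For secrets within distance $\rho$ of $k_0$, the denominator in (3) is at most
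$$\rho+\rho/8+\rho/3<4\rho/e.$$
Hence $L\ge n$, which is also true when $n=0$. It follows that $L\ge\min\{D,\rho T/4-1\}$.

*Lower bound by $H$.* Take $M=\min\{e^H,\lfloor e^{\rho T/16}/\sqrt2\rfloor\}$ secrets at pairwise distance greater than $\rho$. If $M=0$, the claimed bound is trivial.

Let $A$ be the event that all their pairwise empirical distances on the $T$ inputs exceed $\rho/2$. By the multiplicative Chernoff bound,
$$\Pr(A^c)\le\binom M2e^{-\rho T/8}\le\frac14.$$
Let $A_k$ be the event that $A$ holds and $\frac1T\sum_t|y_t-f_k(x_t)|\le\rho/4$. These events are disjoint by the triangle inequality. Markov's inequality gives $P_k(A_k)\ge1/2-1/4$. By (6),
$$L\ge\log(M/4)\ge\min\{H,\rho T/16\}-\log(8\sqrt2).$$
Since $\log(8\sqrt2)<3$, the two lower bounds together prove the theorem. ∎

## F Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* The upper bound is Theorem 1(a) with $n=\lceil\eta^{-2}\rceil$ and $\gamma=\eta/4$.

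For the lower bound, let $n$ be the largest odd integer at most $1/(2592\eta^2)$, so that $\Delta_n\ge18\eta$. Apply Lemma 2 with $a\equiv1/2$ and $r=\lceil1/\eta\rceil$. We have $rn\le T$. Also $\mu((f_k-1/2)_+)\le1/(4\sqrt\ell)\le\eta$, so each denominator is at most $3\eta$.

Given $z_1,\dots,z_n$, choose $k$ to be the complement of their coordinatewise majority. By symmetry, each $f_k(z_i)-1/2$ is an average of $\ell$ independent variables in $[-1/2,1/2]$ with mean $\Delta_n$. By Hoeffding's inequality, all $n$ averages are at least $9\eta$ with probability at least
$$1-ne^{-162\eta^2\ell}\ge1/2.$$
Therefore $e^L\ge3^n/2$. ∎

*Proof of Corollary 4.* A mechanism for traces yields one for the scalar program: on input $(x,j)$, submit $x$ and release coordinate $j$. This increases neither overhead nor passive leakage, so the lower bounds transfer.

For the upper bounds, let Step predict all $w$ coordinates with the scalar predictor. If some coordinate overruns, release the all-ones trace and append the first such pair $(x,j)$ to $c$. The overhead argument of Appendix C is unchanged. The replay must also specify $j$ at each overrun, which multiplies the count by at most $w^B$. ∎

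## G Proof of Theorem 3

*Score.* The function $\Gamma$ is positively homogeneous and subadditive. Homogeneity shows that $V(\varnothing)$ is the passive score of $\mathcal M$. Subadditivity shows that revealing more information cannot lower a score. It suffices to consider deterministic attackers, since the score is an average over the attacker's coins.

Reveal to the attacker all coins of Algorithm 2 and the entire history $h$. The attacker is then a player in the following $N$-step game. With probability $1-\gamma$, the next input to $\mathcal M$ is $x_h$. With probability $\gamma$, the player chooses any input with $G_h(x)\le\theta_h$. The input $x_h$ is always allowed, which covers step 4 and any steps left after the last request.

The probability of a game transcript under $k$ is $p_h(k)$ times a factor independent of $k$. So the optimal score is $U(\varnothing)$, where $U=V$ on complete histories and
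$$U(h)=\gamma\max_{x:\,G_h(x)\le\theta_h}\sum_yU(h,x,y)+(1-\gamma)\sum_yU(h,x_h,y).$$
Minimality of $\theta_h$ gives $\mu(G_h\ge\theta_h)\ge\gamma$. Backward induction then yields
$$U(h)\le\gamma\theta_h+(1-\gamma)\min_xG_h(x)\le\mu(G_h)=V(h).$$

*Overhead.* Let request $t$ be a fresh sample from $\mu$. Since $N\gamma\ge2T+8\log(1/\gamma)$, the Chernoff bound shows that $N$ coins contain fewer than $t$ heads with probability at most $e^{-N\gamma/8}\le\gamma$.

Condition on any other sequence of coins. The step at which the $t$-th head occurs is now fixed. The earlier inputs to $\mathcal M$ are chosen adaptively from its responses and do not depend on $x_t$. Running $\mathcal M$ on $x_t$ at this step therefore has expected overhead at most $\eta$. The algorithm releases $1$ instead with probability at most $\gamma$. The total overhead is at most $\eta+2\gamma$. ∎

## H Proof of Proposition 4

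Let $\mu$ be uniform on $\mathbb F_q^2$. A secret is a polynomial of degree less than $d$, and $f_k$ is the indicator of its graph.

*Parameters.* Any $d$ points of a graph determine it, so no $d+1$ points are shattered. All distances are at most $2/q\le1/48$, so $H(1/48)=0$. By a union bound, $2d$ random points lie on a common graph with probability at most
$$q^d\cdot q^{-2d}\le(1/12)^{2d}.$$
Hence $D(1/48)<2d$.

*Leakage.* Consider a mechanism with overhead $1/8$ on $T=q^2$ random inputs. Let $Z$ be the set of inputs that receive a response below $1$. It is disjoint from the graph of $k$.

The expected number of distinct inputs is at least $(1-1/e)q^2$. The expected number of responses equal to $1$ is at most $(1/8+1/q)q^2$. Thus $\mathbb E|Z|\ge q^2/2$. Since $|Z|\le q^2$, we have $|Z|\ge q^2/4$ with probability at least $1/3$, for every secret.

Now fix a set $Z$ of at least $q^2/4$ points and choose $k$ uniformly. The size of its intersection with the graph is a sum of $q$ indicators that are $d$-wise independent, and its mean is at least $q/4$. Its $d$-th central moment equals that of a fully independent sum, which is at most $(dq)^{d/2}$ by symmetrization. By Markov's inequality, the intersection is empty with probability at most $(16d/q)^{d/2}$.

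Apply (1) to the event that $|Z|\ge q^2/4$ and $Z$ misses the graph of $k$, and average over $k$. This gives
$$\tfrac13\le e^L(16d/q)^{d/2}.$$
As $16d\le\sqrt q$, we conclude that $L\ge\frac d4\log q-\log3=\frac d8\log T-\log3$. ∎
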